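# The exact regret of rotting infinitely many-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely many-armed bandits with uniform initial means and sub-Gaussian noise, in which each pull lowers the mean of the pulled arm by at most $\varrho=o(1)$. Kim, Vojnović and Yun found the minimax regret over $T$ steps up to poly-logarithmic factors. We determine it up to a factor $1+o(1)$ for every $\varrho=o(1)$. When rotting dominates, it equals $(4\varrho\ln(1/\varrho)\ln\ln(1/\varrho))^{1/3}T$, and a policy that does not know $\varrho$ attains this value, constant included. The same policy attains the exact constant for an arbitrary unknown decay curve whenever rotting dominates, and is otherwise optimal up to an absolute factor. A variant attains the exact order of the regret under an unknown budget on the total amount of rotting or on the number of rotting steps.

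## 1 Introduction

A learner repeatedly chooses from an unlimited supply of options, and an option deteriorates when it is used. Advertisements and recommended items are standard examples. No option stays good, so the learner must keep screening new ones. The regret is set by the balance between the cost of screening and the value extracted from an option before it decays.

Kim, Vojnović and Yun [1] modeled this as a rested rotting bandit with infinitely many arms and maximum rotting rate $\varrho$. They proved the lower bound $\Omega(\max\{\varrho^{1/3}T,\sqrt T\})$ and matched it up to powers of $\ln T$ when $\varrho$ is known. For unknown $\varrho$ they obtained $\tilde O(\max\{\varrho^{1/3}T,T^{3/4}\})$. Suk and Kim [3] later removed the term $T^{3/4}$ for rewards in $[0,1]$, again up to powers of $\ln T$.

We show that the lower bound of [1] is not of the right order, and we find the leading term of the minimax regret $R^*(T,\varrho)$. Let $T\to\infty$ and $\varrho\to0$, and put $\kappa_T=\varrho T^{3/2}/\sqrt{\ln T\ln\ln T}$. Then

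$$
R^*(T,\varrho)\sim
\begin{cases}
\big(4\varrho\,\ln\frac1\varrho\,\ln\ln\frac1\varrho\big)^{1/3}\,T & \text{if }\kappa_T\to\infty,\\[4pt]
f(\kappa)\sqrt{T\ln T\ln\ln T} & \text{if }\kappa_T\to\kappa<\infty,
\end{cases}
\tag{1}
$$

where $f(\kappa)$ is the value of the noiseless stopping problem (4). Every sequence $\varrho=o(1)$ has a subsequence in one of these two cases.

### 1.1 Summary of contributions

We prove a lower bound with the exact constant (Theorem 3.1). It holds for every decay curve $g$, where $g(n)$ is the decay after $n$ pulls. The proof shows that Gaussian noise acts as a fee of about $2\ln(1/\delta)\ln\ln(1/\delta)$ per arm when the learner seeks arms within $\delta$ of optimal.

We give an algorithm that matches this bound throughout the transition window, where $\kappa_T$ is bounded, when $\varrho$ is known (Theorem 4.1).

Our main algorithm knows neither the rate nor the shape of the decay (Theorem 4.2). It matches the lower bound, with its constant, whenever rotting dominates. Adaptation is therefore free to first order in this regime.

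With a different schedule, the same algorithm attains the exact order of the regret under the two budget constraints of [2], without knowing either budget (Theorem 4.4).

### 1.2 Related work

With finitely many arms, rested rotting was studied in [4, 5]. There the worst-case regret agrees with the stationary one up to logarithmic factors.

With infinitely many stationary arms and a uniform prior, the optimal regret for Bernoulli rewards is asymptotic to $\sqrt{2T}$ [6, 7]. Chan and Hu [8] obtained exact constants for more general rewards bounded above by the optimal mean. For noise that persists at the best arms, [9, 10] give bounds that are tight up to logarithmic factors. We borrow three ideas from [8]: comparison with an idealized search that pays a fee per arm, a threshold test with a slowly growing confidence coefficient, and a threshold that rises with the observed losses.

The closest works treat infinitely many non-stationary arms. Besides [1], Kim, Vojnović and Yun [2] considered total rotting at most $V$, or fewer than $S$ rotting steps. In our setting their bounds are $\tilde O(V^{1/3}T^{2/3}+\sqrt T)$ and $\tilde O(\sqrt{ST})$, with an extra $T^{3/4}$ when the budgets are unknown. Suk and Kim [3] attain these rates without the extra term. Their analysis uses the fact that a reward in $[0,1]$ with mean near $1$ has small variance, which has no analogue for Gaussian noise. Both papers cover more general priors than we do, but neither identifies the logarithmic factors or the constants. Threshold rules for arms with finite lifetimes appear in [11].

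Several tools are classical. Equation (2) below is a form of Charnov's marginal value theorem [12], with the screening fee in the role of the travel cost. Our test combines Page's CUSUM [13] with a boundary of iterated-logarithm type, as in [14]. Averaging over scales of the gap follows the idea behind the testing lower bounds of [15, 16]. The analysis of the adaptive algorithm uses Lundberg's exponential martingale from ruin theory [17].

## 2 Problem formulation

At time $t$ a policy $\pi$ pulls an arm $a_t$, either new or previously pulled, and observes $r_t=\mu_t(a_t)+\eta_t$. The initial mean of a new arm is uniform on $[0,1]$ and independent of the past. The noise $\eta_t$ is centered and $1$-sub-Gaussian given the past, which includes $a_t$ and the means of all selected arms. An adversary who sees this history then lowers the mean of $a_t$ by $\varrho_t\in[0,1]$. As in [1], means may become negative and the horizon $T\ge16$ is known.

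We call $1-\mu_t(a)$ the *gap* and $1-r_t$ the *loss*. The regret is

$$R^\pi(T)=\sum_{t=1}^T\big(1-\mu_t(a_t)\big).$$

Let $R^*(T,\varrho)$ be the infimum over policies of the supremum of $\mathbb E R^\pi(T)$ over noise and adversaries with $\varrho_t\le\varrho$.

An *envelope* is a function $g$ on $\{0,1,\dots\}$ with $g(0)=0$ and increments in $[0,1]$. The adversary *respects* $g$ if every arm decays by at most $g(n)$ in its first $n$ pulls. Let $R^*(T,g)$ be the corresponding minimax regret. An adversary with $\varrho_t\le\varrho$ respects $g(n)=\varrho n$.

For $\delta>0$ put

$$L(\delta)=\max\{e,\ln(1/\delta)\},\qquad \ell=\ln L,\qquad \Lambda=L\ell,\qquad \varepsilon=\ell^{-1/3}.$$

An omitted argument is always $\delta$. The regret per step is governed by two scales:

$$
\lambda_g=\inf\Big\{\delta>0:\ \sum_{n\ge0}(\delta-g(n))_+^2\ge4\Lambda(\delta)\Big\},
\qquad
\delta_T=\sqrt{\frac{\ln T\ln\ln T}{T}}.
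\tag{2}
$$

Note that $\lambda_g\le2\sqrt e$, that $2\Lambda(\delta_T)\sim\delta_T^2T$, and that $\kappa_T=\varrho T/\delta_T$.

For $g(n)=\varrho n$, the sum in (2) lies between $\delta^3/(3\varrho)$ and $\delta^3/(3\varrho)+\delta^2$. Hence, as $\varrho\to0$,

$$\lambda_g^3\sim12\varrho\,\Lambda(\lambda_g)\sim4\varrho\ln(1/\varrho)\ln\ln(1/\varrho).\tag{3}$$

The same integral comparison for $g(n)=\varrho n^p$, with $0<p\le1$, gives

$$\lambda_g\sim\varrho^{1/(2p+1)}\big(2(1+1/p)\Lambda(\varrho)\big)^{p/(2p+1)}.$$

Finally, for $\kappa\ge0$ define

$$
\begin{aligned}
w_\kappa(x_1,\dots,x_n)&=\min\Big\{\sum_j\Big(x_ju_j+\frac\kappa2u_j^2\Big):\ u_j\ge0,\ \sum_ju_j=1\Big\},\\
f(\kappa)&=\inf_{K>0}\ \inf_{\tau\ge1}\ \mathbb E\Big[\frac\tau K+w_\kappa(X_1,\dots,X_\tau)\Big].
\end{aligned}
\tag{4}
$$

Here the $X_j$ are i.i.d. uniform on $[0,K]$, and $\tau$ ranges over their stopping times.

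The symbols $A,A_0,A_1,\dots$ denote absolute constants. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 Regret lower bound

The hard instance has Gaussian noise and decay exactly equal to the envelope. The policy may know $g$ and may return to earlier arms.

**Theorem 3.1.** *Let the noise be i.i.d. $N(0,1)$, and let every arm decay by exactly $g(n)$ in its first $n$ pulls. The following hold for every policy.*

*(i) If $\delta>0$ satisfies*

$$\sum_{n=0}^{T-1}(\delta-g(n))_+^2\le4\Lambda(\delta),\tag{5}$$

*then $\mathbb ER^\pi(T)\ge(1-A\varepsilon(\delta))\,\delta T$.*

*(ii) If $g(n)=\varrho n$ and $\kappa_T\to\kappa<\infty$, then $\mathbb ER^\pi(T)\ge(f(\kappa)-o(1))\,\delta_TT$.*

Condition (5) holds for $\delta=\lambda_g$ when $\lambda_g>0$, and for a constant multiple of $\delta_T$. It persists when $\delta$ is decreased, so it always implies regret $\Omega(\min\{\delta,1\}T)$. In particular,

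$$\mathbb ER^\pi(T)=\Omega(\max\{\lambda_g,\delta_T\}\,T).\tag{6}$$

*Proof sketch.* The full proof is in Appendix A.2. There are about $L$ scales of gaps between $\delta$ and $1$. A policy that retains good arms can afford a false rejection probability of only about $1/L$ at a typical scale. Rejecting an arm with gap $x$ then takes about $2\ell/x^2$ pulls and costs $2\ell/x$. Integration over $x$ gives the fee $2\Lambda$. We compare this fee, arm by arm, with the decrease in the value function of a noiseless search problem.

## 4 Algorithms and regret upper bounds

Both algorithms use the following test. Fix a sufficiently small absolute constant $\bar\delta\le e^{-e}$. For $\delta\le\bar\delta$ set

$$
\delta'=(1+\varepsilon)\delta,\qquad
\alpha=(1+\varepsilon)\ln\frac{28L}{\varepsilon^2},\qquad
h=\frac{2L}{\varepsilon\delta},\qquad
C(\delta)=(\sqrt{2\alpha}+3)^2L+9\delta h.
$$

Since $\alpha=(1+O(\varepsilon))\ell$ and $\delta h=2\varepsilon^2\Lambda$, we have $C(\delta)=2(1+O(\varepsilon))\Lambda$.

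> **Test$(\delta,M)$**, for an integer $1\le M\le\delta^{-3}$.
>
> 1. Pull a new arm repeatedly, observing losses $y_1,y_2,\dots$.
> 2. Maintain $Y_n=\sum_{j\le n}(y_j-\delta')$, the gain $G_n=\max_{0\le j\le n}(-Y_j)$, and $W_n=Y_n+G_n$.
> 3. Stop at the first $n\ge1$ with $Y_n\ge\sqrt{2\alpha n}$, or $W_n\ge h$, or $n=M$. Call this time $N$.

The first stopping condition rejects arms that are bad from the start. The second detects arms that have become bad.

### 4.1 An algorithm knowing the maximum rotting rate

When $\kappa_T$ is bounded, the algorithm first screens arms and then divides the horizon among a few survivors.

> **Algorithm 1: Screen and allocate.**
>
> Given: $T$, $\kappa$, $K>0$, an integer $r$, and a bounded stopping rule $\tau$ for (4).
>
> 1. Put $\delta=K\delta_T$ and $m=\lceil L(\delta)/\delta^2\rceil$. Split $(0,K]$ into $r$ equal cells.
> 2. Run Test$(2\delta,m)$. Retain the arm if $N=m$ and its average loss $\bar y$ lies in $(0,\delta]$. Label a retained arm with a uniform random point of the cell containing $\bar y/\delta_T$.
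> 3. Repeat step 2 until $\tau$, applied to the labels $\tilde X_1,\dots,\tilde X_\nu$, says to stop.
> 4. Find a minimizer $u$ in $w_\kappa(\tilde X_1,\dots,\tilde X_\nu)$ and pull retained arm $j$ another $\lceil u_jT\rceil$ times.
>
> Halt as soon as $T$ pulls have been made.

**Theorem 4.1.** *Let $\kappa_T\to\kappa<\infty$ and $\gamma>0$. There are inputs $K,r,\tau$, depending only on $\kappa$ and $\gamma$, for which Algorithm 1 satisfies*

$$\mathbb ER^\pi(T)\le(f(\kappa)+\gamma+o(1))\,\delta_TT,$$

*uniformly over noise and adversaries with $\varrho_t\le\varrho$.*

*Proof sketch.* The full proof is in Appendix A.3. Each screened arm costs about $\delta_T^2T$, and a fraction of about $K\delta_T$ is retained. Each label therefore costs $1/K$ in units of $\delta_TT$. With probability $1-o(1)$, the labels coincide with an i.i.d. uniform sequence and lie in the correct cells.

### 4.2 An algorithm not knowing the maximum rotting rate

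The second algorithm keeps a balance. It pays the fee $C(\theta)$ for each arm tested at threshold $\theta$ and is credited with the observed gain. It raises the threshold when the balance becomes negative. It never estimates the decay.

> **Algorithm 2: Balance-threshold policy.**
>
> Given: $T$, increasing thresholds $\theta_k$, and initial balances $B_k$. For stages $k=1,2,\dots$:
>
> 1. If $\theta_k>\bar\delta$, pull a new arm at every remaining step.
> 2. Otherwise set the balance to $B_k$. While it is nonnegative, run Test$(\theta_k,\lfloor\theta_k^{-3}\rfloor)$ and add $G_N-C(\theta_k)$ to it.
>
> Halt as soon as $T$ pulls have been made.

**Theorem 4.2.** *Run Algorithm 2 with $\theta_k=k^2\delta_T$ and $B_k=\delta_TT$. For every envelope $g$ and every adversary respecting it,*

$$
\mathbb ER^\pi(T)\le\Big(1+A\varepsilon(\lambda)+A\sqrt{\delta_T/\lambda}\Big)\lambda T,
\qquad\text{where }\lambda=\max\{\lambda_g,\delta_T\}.
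$$

*Proof sketch.* The full proof is in Appendix A.4. The regret is essentially at most $T$ times the final threshold, plus the balances spent. Slightly above $\lambda_g$, the expected gain per arm exceeds the fee, and each stage has a constant probability of never ending. The quadratic schedule makes both the overshoot and the spent balances cost $O(\sqrt{\lambda\delta_T}\,T)$.

**Corollary 4.3.** *Consider the policy of Theorem 4.2.*

*(a) For every envelope $g$, its worst-case regret is at most $A\,R^*(T,g)$.*

*(b) If $\lambda_g\to0$ and $\lambda_g/\delta_T\to\infty$, then its worst-case regret and $R^*(T,g)$ are both asymptotic to $\lambda_gT$.*

*(c) Formula (1) holds, and this policy attains its first line.*

*Proof.* Parts (a) and (b) follow from Theorem 4.2, (6) and Theorem 3.1(i). For (c), take $g(n)=\varrho n$, so that the hard instance has $\varrho_t=\varrho$. By (3),

$$\lambda_g^3/\Lambda(\lambda_g)\sim6\kappa_T\,\delta_T^3/\Lambda(\delta_T).$$

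Since $\Lambda$ is nonincreasing and slowly varying, $\kappa_T\to\infty$ forces $\lambda_g/\delta_T\to\infty$. Theorems 3.1(i) and 4.2, with (3), give the first line of (1). Theorems 3.1(ii) and 4.1 give the second. ∎

For fixed $\kappa$ we have $\lambda_g/\delta_T\to(6\kappa)^{1/3}$. Comparing the three theorems then shows that $f(\kappa)\sim(6\kappa)^{1/3}$ as $\kappa\to\infty$, so the two lines of (1) agree where they meet.

A geometric schedule handles adversaries constrained only by a budget. For $0\le V\le T$ and an integer $1\le S\le T$, put

$$
\lambda_V=\max\Big\{\Big(\tfrac VT\Lambda(\tfrac VT)\Big)^{1/3},\ \delta_T\Big\},
\qquad
\lambda_S=\Big(\tfrac ST\Lambda(\tfrac ST)\Big)^{1/2},
$$

with the convention $0\cdot\Lambda(0)=0$.

**Theorem 4.4.** *Run Algorithm 2 with $\theta_k=2^{k-1}\delta_T$ and $B_k=\theta_kT$. Suppose that $\sum_{t<T}\varrho_t\le V$ and $1+\sum_{t<T}\mathbf 1(\varrho_t>0)\le S$ almost surely. Then*

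$$\mathbb ER^\pi(T)=O(\min\{\lambda_V,\lambda_S\}\,T).$$

*The minimax regret is $\Theta(\lambda_VT)$ under the first constraint alone, and $\Theta(\lambda_ST)$ under the second alone.*

The proof is in Appendix A.5.

## 5 Conclusion

We determined the minimax regret of the model of [1] to first order for every $\varrho=o(1)$. When rotting dominates, one policy attains it for every decay curve.

The constants are asymptotic, and our error term $\varepsilon$ vanishes very slowly. For bounded $\kappa_T$, we prove optimality of the adaptive policy only up to a constant factor. Its best possible constant there remains open, as do the constants under budget constraints.

## References

[1] J. Kim, M. Vojnović, S.-Y. Yun. Rotting infinitely many-armed bandits. ICML, 2022. arXiv:2201.12975.

[2] J. Kim, M. Vojnović, S.-Y. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. NeurIPS, 2024. arXiv:2404.14202.

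[3] J. Suk, J. Kim. Tracking most significant shifts in infinite-armed bandits. 2025. arXiv:2502.00108.

[4] N. Levine, K. Crammer, S. Mannor. Rotting bandits. NeurIPS, 2017.

[5] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. AISTATS, 2019.

[6] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. Annals of Statistics, 1997.

[7] T. Bonald, A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. NeurIPS, 2013.

[8] H. P. Chan, S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[9] Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. NeurIPS, 2008.

[10] M. Bayati, N. Hamidi, R. Johari, K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. NeurIPS, 2020.

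[11] D. Chakrabarti, R. Kumar, F. Radlinski, E. Upfal. Mortal multi-armed bandits. NeurIPS, 2008.

[12] E. Charnov. Optimal foraging, the marginal value theorem. Theoretical Population Biology, 1976.

[13] E. S. Page. Continuous inspection schemes. Biometrika, 1954.

[14] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[15] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Annals of Mathematical Statistics, 1964.

[16] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv preprint, 2015.

[17] S. Asmussen, H. Albrecher. *Ruin Probabilities*, 2nd edition. World Scientific, 2010.

## A Appendix

### A.1 Preliminaries

For an envelope $g$ write

$$
\varphi_m(u)=\sum_{n=0}^{m-1}(u-g(n))_+,\qquad
\Phi_m(u)=\int_0^u\varphi_m=\frac12\sum_{n=0}^{m-1}(u-g(n))_+^2 .
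$$

For $t\ge1$,

$$\Phi_m(tu)\ge t^2\Phi_m(u),\qquad \varepsilon(\delta)\le\varepsilon(t\delta)\le t\varepsilon(\delta).\tag{7}$$

The first bound uses $g\ge0$. For the last, $L(\delta)\le L(t\delta)+\ln t\le tL(t\delta)$, and therefore $\ell(\delta)\le\ell(t\delta)+\ln t\le t\ell(t\delta)$.

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$. Let $\xi_j$ be centered and conditionally $1$-sub-Gaussian. Applying the inequality to $\exp(2v\sum_{j\le n}\xi_j-2v^2n)$ gives, for $u,v>0$,

$$\mathbb P\Big(\exists n:\ \sum_{j\le n}\xi_j\ge u+vn\Big)\le e^{-2uv}.\tag{8}$$

In particular, the partial sums reach $z$ by time $m$ with probability at most $e^{-z^2/(2m)}$.

By Pinsker's inequality, $N(x,1)^{\otimes n}$ and $N(0,1)^{\otimes n}$ are at total variation distance at most $|x|\sqrt n/2$.

**Lemma A.1.** *Run Test$(\delta,M)$ against any adversary, and condition on the history before the test. Let $\Delta_j$ be the gap at the $j$-th pull, and let $x=\Delta_1$.*

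*(a) $\mathbb EW_N\le C(\delta)$ and $\mathbb EN\le3\delta M+O(\ell/\delta)$.*

*(b) Given $x$, there is an event $\mathcal E$ of probability at least $1-\varepsilon/2$ on which $N=M$ or $\Delta_N>\delta$, and on which*

$$G_N\ge\sum_{j\le N}(\delta-\Delta_j)_+-h.$$

*Proof.* For $j\le N$ put $\xi_j=y_j-\Delta_j$ and $e_j=\Delta_j-\delta'$. For $j>N$ put $\xi_j=0$.

(a) First condition on a value $x\ge3\delta$, so that $e_1\in[\delta,1]$. Let $Z=\mathbb E\sum_{j\le N}e_j$. Optional stopping gives $Z=\mathbb EY_N$. Gaps never decrease, so $\mathbb EN\le Z/e_1$.

The stopping rule gives $Y_N\le\sqrt{2\alpha N}+e_N+\xi_N$. For the noise term,

$$\mathbb E\xi_N\le\Big(\mathbb E\sum_{j\le N}\xi_j^2\Big)^{1/2}\le\sqrt{\mathbb EN}.$$

With $e_0=0$, the increments of $e_j$ lie in $[0,1]$, so $e_j^2-e_{j-1}^2\le2e_j$. Summing over $j$ gives $\mathbb Ee_N\le\sqrt{2Z}\le\sqrt{2Z/e_1}$. Altogether,

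$$Z\le(\sqrt{2\alpha}+1+\sqrt2)\sqrt{Z/e_1}.$$

By (8), $\mathbb P(G_N\ge u)\le e^{-2e_1u}$, so $\mathbb EG_N\le1/(2e_1)$. Consequently

$$\mathbb E[W_N\mid x]\le\frac{(\sqrt{2\alpha}+3)^2}{x-\delta'},\qquad \mathbb E[N\mid x]\le\frac{(\sqrt{2\alpha}+3)^2}{(x-\delta')^2}.$$

The integrals of these bounds over $[3\delta,1]$ are at most $(\sqrt{2\alpha}+3)^2L$ and $O(\ell/\delta)$, respectively.

Now let $x<3\delta$. The variable $\xi^*=\max_{j\le M}|\xi_j|$ has mean at most $\sqrt{2\ln(2M)}$. We have $W_n=(W_{n-1}+e_n+\xi_n)_+$ and $W_{N-1}<h$. If $N\ge2$, then $e_{N-1}+\xi_{N-1}<h$, and so $e_N\le h+1+\xi^*$. This bound also holds if $N=1$. Hence

$$\mathbb E[W_N\mid x]\le2h+1+2\sqrt{2\ln(2M)}\le3h.$$

These values of $x$ contribute at most $9\delta h$ to $\mathbb EW_N$ and at most $3\delta M$ to $\mathbb EN$.

(b) Let $\mathcal E$ be the event that, for all $0\le i<n\le M$,

$$\sum_{j\le n}\xi_j<\sqrt{2\alpha n}\qquad\text{and}\qquad\sum_{i<j\le n}\xi_j<\varepsilon\delta(n-i)+h.$$

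Cover $[1,M]$ by at most $7L/\varepsilon$ intervals $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1})$. On each of them, the first inequality fails with probability at most $e^{-\alpha/(1+\varepsilon)}=\varepsilon^2/(28L)$. By (8) and a union bound over $i$, the second fails with probability at most $Me^{-4L}\le\delta\le\varepsilon/4$. Thus $\mathbb P(\mathcal E\mid x)\ge1-\varepsilon/2$.

Suppose that $\mathcal E$ holds and that $\Delta_n\le\delta$ for some $n\le N$. All earlier gaps are then at most $\delta$, so $Y_n<\sqrt{2\alpha n}$ and $W_n=\max_{i\le n}(Y_n-Y_i)<h$. The test can therefore stop at $n$ only if $n=M$. Moreover, $-Y_n\ge\sum_{j\le n}(\delta-\Delta_j)-h$. Taking the largest such $n$ proves the bound on $G_N$. If there is no such $n$, that bound is trivial. ∎

In the upper bound proofs we let the algorithms run past time $T$ with zero noise and no further rotting. This respects every constraint on the adversary, and it lets every test finish.

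### A.2 Proof of Theorem 3.1

Throughout this section $\delta$ is below a sufficiently small absolute constant. For larger $\delta$, part (i) is trivial once $A$ is large. Put $n_0=\lfloor\delta^{-2}L^{-6}\rfloor$, and let $P_x$ be the law of an i.i.d. $N(x,1)$ sequence.

**Lemma A.2.** *Let $N\ge1$ be a bounded stopping time, and let $q=P_0(N>n_0)$. Then*

$$J:=\int_\delta^1(x-\delta)\,E_xN\,dx\ \ge\ cq+\frac2L,\qquad\text{where }c=c(\delta)=2(1-A_0\varepsilon)\Lambda.$$

*Proof.* Since $N\ge1$, we have $J\ge1/4$, and so $J-2/L\ge(1-8/L)J$. It therefore suffices to prove $J\ge2(1-O(\varepsilon))\Lambda q$. This is immediate if $q\le1/(8\Lambda)$, so assume $q>1/(8\Lambda)$.

Put $b=(1-2\varepsilon)\ell$, $u=(1-\varepsilon)\ell$ and $p(n)=P_0(N>n)$. For $x\in I=[\delta L^4,1]$ define

$$m_1=\lfloor L^{-4}x^{-2}\rfloor,\qquad m_2=\lfloor2bx^{-2}\rfloor,\qquad H(x)=\ln\frac{p(m_1)}{p(m_2)}.$$

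Then $m_1\le m_2\le n_0$.

Let $Q$ give the first $m_1$ observations mean $0$ and all later observations mean $x$. Let $Z$ be the log-likelihood ratio of $Q$ to $P_0$ on the first $m_2$ observations. Under $Q$, it is independent of the first $m_1$ observations and has law $N(v,2v)$ with $v=(m_2-m_1)x^2/2\le b$. Chebyshev's inequality gives $Q(Z>u)\le2\ell/(\varepsilon\ell)^2=2\varepsilon$. Splitting on $\{Z\le u\}$,

$$Q(m_1<N\le m_2)\le e^u\big(p(m_1)-p(m_2)\big)+2\varepsilon p(m_1)\le p(m_1)\big(e^uH(x)+2\varepsilon\big).$$

We also have $Q(N>m_1)=p(m_1)\ge q$. The total variation distance between $Q$ and $P_x$ is at most $L^{-2}\le\varepsilon q$. Hence

$$P_x(N>m_2)\ge q\big(1-3\varepsilon-e^uH(x)\big),\tag{9}$$

which is trivially true when the right side is negative.

Next we average $H$ over scales. It is the sum of the nonnegative terms $\ln(p(n-1)/p(n))$ over $m_1<n\le m_2$. A given $n$ occurs only if $L^{-4}/n<x^2\le2b/n$, a set of $dx/x$-measure $\frac12\ln(2bL^4)$. The terms with $n\le n_0$ add up to $\ln(1/q)$. Therefore

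$$\int_IH(x)\frac{dx}x\le\tfrac12\ln(2bL^4)\ln(8\Lambda)=O(\ell^2).$$

On $I$ we have $(x-\delta)E_xN\ge(1-L^{-4})(2b/x)P_x(N>m_2)$. Integrating and using (9),

$$J\ge2(1-L^{-4})\,bq\,\Big[(1-3\varepsilon)(L-4\ell)-O(e^u\ell^2)\Big].$$

Finally, $e^u\ell^2=L\ell^2e^{-\ell^{2/3}}=O(\varepsilon L)$. ∎

**A noiseless search problem.** Let $\mathcal S$ be a finite multiset of initial gaps. Let $w(\mathcal S)$ be the least cost of $T$ pulls shared between these arms and an outside option of constant gap $\delta$:

$$
w(\mathcal S)=\min\Big\{\delta n_{\rm out}+\sum_{x\in\mathcal S}\sum_{j=0}^{n_x-1}(x+g(j)):\ n_{\rm out}+\sum_{x\in\mathcal S}n_x=T\Big\}.
$$

For i.i.d. uniform $U_j$ on $[0,1]$, define

$$\Psi(\mathcal S)=\inf_{\tau\ge0}\mathbb E\big[c\tau+w(\mathcal S\cup\{U_1,\dots,U_\tau\})\big],$$

where $\tau$ ranges over stopping times with finite mean. Put $D(\mathcal S,x)=\Psi(\mathcal S)-\Psi(\mathcal S\cup\{x\})$. Then

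$$\Psi\le w,\qquad 0\le D(\mathcal S,x)\le\varphi_T(\delta-x),\qquad\int_0^1D(\mathcal S,x)\,dx\le c.\tag{10}$$

The first bound takes $\tau=0$. The second holds for increments of $w$, by moving the pulls of $x$ to the outside option, and it passes to the infimum. The third is the Bellman inequality obtained by drawing once and then continuing near-optimally.

**Lemma A.3.** *If $\Phi_T(\delta)\le L^2$, then every policy has $\mathbb ER^\pi(T)\ge\Psi(\emptyset)$.*

*Proof.* Number the arms $1,\dots,T$ in order of first selection, and give each its own independent noise sequence. Let arm $i$ have initial gap $x_i$ and receive $N_i$ pulls. Say that it is *promoted* at its $(n_0+1)$-th pull. Let $\mathcal S$ consist of the initial gaps of all promoted arms, and $\mathcal S_i$ of those promoted before arm $i$.

Keep the pulls of promoted arms with $x_i\le\delta$, and move all other pulls to the outside option. This allocation is feasible for $w(\mathcal S)$, so

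$$R^\pi(T)\ge w(\mathcal S)+\sum_i\Big[(x_i-\delta)_+N_i-n_0(\delta-x_i)_+\mathbf 1(N_i\ge1)\Big].$$

Use $w(\mathcal S)\ge\Psi(\mathcal S)$ and telescope $\Psi$ in order of promotion. This gives $R^\pi(T)\ge\Psi(\emptyset)+\sum_iF_i$, where

$$F_i=(x_i-\delta)_+N_i-n_0(\delta-x_i)_+\mathbf 1(N_i\ge1)-D(\mathcal S_i,x_i)\mathbf 1(N_i>n_0).$$

It remains to show $\mathbb EF_i\ge0$. Condition on the policy's random seed and on the gaps and noise sequences of all other arms. This determines whether $N_i\ge1$. If $N_i=0$ then $F_i=0$, so suppose $N_i\ge1$.

The gap $x_i$ is still uniform. After subtraction of the known decay, the losses of arm $i$ have law $P_{x_i}$. Their first $n$ values determine the whole run until the policy requests value $n+1$ or the horizon ends. Hence $N_i$ is a stopping time. For the same reason, for each fixed $x$, the variable $D(\mathcal S_i,x)\mathbf 1(N_i>n_0)$ depends only on the first $n_0$ values.

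This variable vanishes for $x>\delta$. For $x\le\delta$, the laws $P_x$ and $P_0$ of the first $n_0$ values are within $L^{-3}$ in total variation. With $q=P_0(N_i>n_0)$, (10) gives

$$\int_0^1E_x\big[D(\mathcal S_i,x)\mathbf 1(N_i>n_0)\big]\,dx\le cq+L^{-3}\Phi_T(\delta)\le cq+\frac1L.$$

The middle term of $F_i$ has mean $n_0\delta^2/2\le1/L$. By Lemma A.2, the first term has mean at least $cq+2/L$. ∎

**Proof of (i).** Put $\tilde\delta=(1-A_0\varepsilon(\delta))\delta$. By (5) and (7),

$$\Phi_T(\tilde\delta)\le2(1-A_0\varepsilon(\delta))^2\Lambda(\delta)\le c(\tilde\delta)\le L(\tilde\delta)^2.$$

Apply Lemma A.3 at $\tilde\delta$. Since $w(\{U_1,\dots,U_\tau\})\ge\tilde\delta T-\sum_{j\le\tau}\varphi_T(\tilde\delta-U_j)$, Wald's identity gives

$$\Psi(\emptyset)\ge\tilde\delta T+\inf_\tau\big(c(\tilde\delta)-\Phi_T(\tilde\delta)\big)\mathbb E\tau\ge\tilde\delta T.\qquad∎$$

**Proof of (ii).** Take $K=2+2\kappa$ and $\delta=K\delta_T$. For large $T$ we have $\Phi_T(\delta)\le T\delta^2/2\le L^2$, so Lemma A.3 applies. Also $c\sim\delta_T^2T$.

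Draws $U_j>\delta$ do not affect $w$. Let $X_1,X_2,\dots$ be the other draws divided by $\delta_T$. They are i.i.d. uniform on $[0,K]$. If $\nu$ of them occur by time $\tau$, then $\mathbb E\nu=\delta\,\mathbb E\tau$. Given the positions and values of the draws above $\delta$, the variable $\nu$ is a stopping time of $(X_j)$.

Let $w^K_\kappa$ be $w_\kappa$ with an added outside option of cost $K$ per unit mass. We have $\sum_{j<n}\varrho j=\varrho n^2/2-\varrho n/2$ and $\kappa_T\to\kappa$. Rescaling therefore gives, uniformly in $\tau$,

$$\frac{\mathbb E[c\tau+w(\{U_1,\dots,U_\tau\})]}{\delta_TT}\ge(1-o(1))\,\mathbb E\Big[\frac\nu K+w_\kappa^K(X_1,\dots,X_\nu)\Big]-o(1).$$

We now remove the outside option. If some $X_j\le K-\kappa$ with $j\le\nu$, the marginal cost of that arm never exceeds $K$, so $w^K_\kappa=w_\kappa$.

Otherwise $w_\kappa^K\ge K-\kappa=2+\kappa$. In that case, continue drawing until some $X_j\le\sqrt2$. The expected extra fee plus the final value of $w_\kappa$ is at most

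$$\frac1{\sqrt2}+\frac{\sqrt2}2+\frac\kappa2\le2+\kappa.$$

This produces a stopping time for (4) of no greater cost. Hence $\mathbb E[\nu/K+w^K_\kappa]\ge f(\kappa)$. ∎

### A.3 Proof of Theorem 4.1

Choose $K$ and $\tau$ within $\gamma/2$ of the infimum in (4). Since $w_\kappa\le K+\kappa/2$, truncation lets us take $\tau$ bounded. Choose $r$ with $K/r\le\gamma/2$. Asymptotic notation in this section may depend on these choices.

We have $m=o(T)$, so $\varrho m=o(\delta)$. Also $m\le(2\delta)^{-3}$ for large $T$, so Lemma A.1 applies.

**Screening errors.** Call an arm with initial gap $x$ *misclassified* in either of two cases:

- $x\le\delta$ and the arm is not retained;
- the arm is retained and $x/\delta_T$ lies outside the cell of its label.

We show that this has probability $o(\delta)$ given the past. Let $\bar\xi=m^{-1}\sum_{j\le m}\xi_j$ and $\zeta=\delta L^{-1/4}$. On $\{N=m\}$ we have $0\le\bar y-x-\bar\xi\le\varrho m$.

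The values of $x$ within $\zeta+\varrho m$ of a point $j\delta/r$, $0\le j\le r$, have total measure $o(\delta)$. Consider any other $x\le2\delta$. If $x\le\delta$, the gap stays below $2\delta$ during the test, so the event $\mathcal E$ of Lemma A.1 implies $N=m$. Misclassification therefore requires that $\mathcal E$ fail or that $|\bar\xi|\ge\zeta$. This has probability at most $\varepsilon(2\delta)/2+2e^{-\sqrt L/2}=o(1)$.

For $x>2\delta$, retention requires $\bar\xi\le-x/2$. Hence

$$\mathbb E\big[x\,\mathbf 1(x>2\delta,\text{ retained})\big]\le\int_0^\infty xe^{-mx^2/8}\,dx=\frac4m=o(\delta^2).\tag{11}$$

Dividing by $2\delta$ completes the bound on misclassification. In particular, each arm is retained with conditional probability at least $(1-o(1))\delta$.

Let $I$ be the number of screened arms. Summing conditional probabilities over them gives

$$\mathbb EI\le(1+o(1))\,\mathbb E\nu/\delta=O(1/\delta).$$

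So the probability that any arm is misclassified is $o(1)$.

**Coupling.** Take the arms with $x\le\delta$ in order. Label each by a uniform point of its true cell, using the same auxiliary randomness as the algorithm. These ideal labels are i.i.d. uniform on $[0,K]$. They agree with the actual labels when no arm is misclassified. Since $\tau$ and $w_\kappa$ are bounded,

$$\mathbb E\big[\nu/K+w_\kappa(\tilde X_1,\dots,\tilde X_\nu)\big]\le f(\kappa)+\gamma/2+o(1).\tag{12}$$

**Regret.** Gaps are nonnegative, so it suffices to bound the regret of the full run without halting at $T$.

The total loss of one test is at most $4\delta N+W_N$. By Lemma A.1(a), its conditional expected regret is at most

$$C(2\delta)+O(\delta^2m+\ell)=(1+o(1))\,\delta_T^2T.$$

Screening therefore costs at most $(1+o(1))\,\delta_TT\,\mathbb E\nu/K$.

Let $x_j$ be the initial gap of retained arm $j$, and put $n_j=\lceil u_jT\rceil$. Step 4 costs at most

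$$\sum_{j\le\nu}\big[n_j(x_j+\varrho m)+\varrho n_j^2/2\big].$$

When no arm is misclassified, this is at most $\delta_TT\,(w_\kappa(\tilde X)+K/r+o(1))$. In every case it is at most $O(\delta T)+T\sum_jx_j\mathbf 1(x_j>2\delta)$. By (11) and the bound on $\mathbb EI$, runs with a misclassification contribute $o(\delta T)$ in expectation. Adding the two phases and using (12) proves the theorem. ∎

### A.4 Proof of Theorem 4.2

Let $\hat k$ be the stage in force at time $T$, and put $\hat\theta=\theta_{\hat k}$.

**Lemma A.4.** *If $\theta_1=\delta_T$ and $B_k\ge\delta_TT$ for all $k$, then against any adversary*

$$\mathbb ER^\pi(T)\le T\,\mathbb E\big[(1+A\varepsilon(\hat\theta))\,\hat\theta\big]+A\,\mathbb E\sum_{k\le\hat k}B_k.$$

*Proof.* A step in a stage with $\theta_k>\bar\delta$ has regret at most $1$, which is at most $A\varepsilon(\hat\theta)\hat\theta$ for large $A$. On the other steps, expected regret equals expected loss.

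A completed test has total loss $\delta'N+W_N-G_N$. Consider instead the last test of a stage among those started by time $T$, and suppose it makes $n\le N$ pulls by then. Since $Y_n\le W_n\le W_N+h$, its loss up to time $T$ is at most $\delta'n+W_N+h$.

The terms involving $\delta'$ add up to at most $(1+\varepsilon(\hat\theta))\hat\theta T$. Whether a test starts by time $T$ is determined before it starts. So, in expectation, Lemma A.1(a) lets us replace each $W_N$ by $C(\theta_k)$.

The balance is nonnegative just before the last test of stage $k$. The earlier tests of that stage therefore satisfy $\sum(C(\theta_k)-G_N)\le B_k$. The last test contributes

$$C(\theta_k)+h(\theta_k)=O(\Lambda(\delta_T)/\delta_T)=O(\delta_TT)=O(B_k).\qquad∎$$

Fix $A_1\ge1$ such that $C'=2(1+A_1\varepsilon)\Lambda$ satisfies $(1-\varepsilon/2)C'\ge C(\delta)+\delta h$ for all $\delta\le e^{-e}$.

**Lemma A.5.** *Let the adversary respect $g$. Consider a stage with initial balance $\delta_TT$ and a threshold $\delta$ such that*

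$$\delta\ge2\delta_T,\qquad \delta-\delta_T>(1+A_1\varepsilon(\delta))\lambda_g.\tag{13}$$

*Given the history at its start, the stage ever ends with probability at most $e^{-c_0}$, where $c_0>0$ is an absolute constant.*

*Proof.* A stage with $\delta>\bar\delta$ never ends, so let $\delta\le\bar\delta$. Put $M=\lfloor\delta^{-3}\rfloor$, $v=\delta-\delta_T$ and $v'=v/(1+A_1\varepsilon)$. Then $v\ge\delta/2$ and $v'>\lambda_g$. We first show that

$$\Phi_M(v)\ge C'.\tag{14}$$

If $g(M)\ge v'$, the sum in (2) at $v'$ has no nonzero terms with $n\ge M$. Hence $\Phi_M(v')\ge2\Lambda(v')\ge2\Lambda(\delta)$, and (7) gives (14). If $g(M)<v'$, then $v-g(n)\ge v-v'\ge\varepsilon\delta/4$ for all $n<M$. Hence $\Phi_M(v)\ge M\varepsilon^2\delta^2/32$, which exceeds $C'$ because $\bar\delta$ is small.

Set $s=\delta_T/C'$. We use $1-e^{-y}\ge y/(1+y)$ and the monotonicity of $\varphi_M$, separately on $[0,v]$ and on $[v,\delta]$. With (14), this gives

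$$\int_0^\delta\big(1-e^{-s\varphi_M(u)}\big)\,du\ \ge\ s\,\frac{C'+\delta_T\varphi_M(v)}{1+s\varphi_M(v)}\ =\ sC'.\tag{15}$$

Consider a test in this stage, with initial gap $x$. The envelope gives $\Delta_j\le x+g(j-1)$. On the event $\mathcal E$, either $N=M$ or $x+g(N-1)>\delta$. In both cases Lemma A.1(b) yields

$$G_N\ge\varphi_M(\delta-x)-h.$$

The map $y\mapsto1-e^{-sy}$ is nonnegative, increasing and $s$-Lipschitz on $[0,\infty)$. Given the history before the test, (15) therefore implies

$$\mathbb E\big[1-e^{-sG_N}\big]\ge(1-\varepsilon/2)\,sC'-s\delta h\ge sC(\delta).$$

Thus $\mathbb Ee^{s(C(\delta)-G_N)}\le1$. The product of these factors over successive tests is a nonnegative supermartingale. The stage ends only if this product exceeds $e^{s\delta_TT}$. By Ville's inequality, that has probability at most $\exp(-\delta_T^2T/C')$. Finally, $C'=O(\Lambda(\delta_T))=O(\delta_T^2T)$. ∎

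**Completing the proof.** Put

$$\theta^*=\big(1+A_1(2+A_1)\varepsilon(\lambda)\big)\lambda+2\delta_T.$$

Every $\delta\ge\theta^*$ satisfies (13). For $\delta>(2+A_1)\lambda$ this follows from $\varepsilon\le1$. For smaller $\delta$ it follows from $\varepsilon(\delta)\le(2+A_1)\varepsilon(\lambda)$, which holds by (7).

Let $k^*=\lceil\sqrt{\theta^*/\delta_T}\rceil$. Lemma A.5 gives $\mathbb P(\hat k\ge k^*+j)\le e^{-c_0j}$ for all $j\ge0$. Since $\hat\theta=\hat k^2\delta_T$ and $\theta^*=O(\lambda)$,

$$\mathbb E\hat k=O\big(\sqrt{\lambda/\delta_T}\big),\qquad\mathbb E\hat\theta\le\theta^*+O\big(\sqrt{\lambda\delta_T}\big),\qquad\mathbb E\hat\theta^2=O(\lambda^2).$$

By (7), $\varepsilon(\hat\theta)\le\varepsilon(\lambda)(1+\hat\theta/\lambda)$, so $\mathbb E[\varepsilon(\hat\theta)\hat\theta]=O(\varepsilon(\lambda)\lambda)$. Lemma A.4 now gives

$$\mathbb ER^\pi(T)\le\lambda T+O\big(\varepsilon(\lambda)\lambda T+\sqrt{\lambda\delta_T}\,T\big).\qquad∎$$

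### A.5 Proof of Theorem 4.4

**Upper bound.** Put $\lambda=\min\{\lambda_V,\lambda_S\}$. The function $s\Lambda(s)$ is increasing and equals $\delta_T^2$ at $s=1/T$, so $\lambda\ge\delta_T$.

Consider a stage with threshold $\delta\le\bar\delta$. Call a test *spoiled* if $\Delta_N-\Delta_1>\delta/4$. At most $n^*=\min\{4V/\delta,S\}$ tests in the stage are spoiled. Put

$$\Gamma=16C(\delta)/\delta,\qquad\tilde G=G_N+\Gamma\,\mathbf 1(\text{spoiled}).$$

Suppose that $\Delta_1\le\delta/4$, that $\mathcal E$ holds, and that the test is not spoiled. Lemma A.1(b) then gives $N=M=\lfloor\delta^{-3}\rfloor$ and $G_N\ge M\delta/2-h\ge\Gamma$, because $\bar\delta$ is small. Hence $\tilde G\ge\Gamma$ with conditional probability at least $\delta/8$, and

$$\mathbb Ee^{-\tilde G/\Gamma}\le1-\delta/16\le e^{-C(\delta)/\Gamma}.$$

The stage ends only if $\sum(C(\delta)-\tilde G)$ exceeds $\delta T-\Gamma n^*$. By Ville's inequality, this has probability at most

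$$\exp\Big(n^*-\frac{\delta^2T}{16\,C(\delta)}\Big).\tag{16}$$

Let $\delta\ge\lambda$. There are two cases.

- If $\lambda=\lambda_S$, then $\delta\ge S/T$, and so $\delta^2T/\Lambda(\delta)\ge(\delta/\lambda)^2S$.
- If $\lambda=\lambda_V$, then $\delta\ge\max\{V/T,\delta_T\}$. So $\delta^2T/\Lambda(\delta)$ is at least $(\delta/\lambda)^3V/\delta$, and is also $\Omega((\delta/\lambda)^2)$.

In both cases $\delta^2T/C(\delta)=\Omega\big((\delta/\lambda)^2(1+n^*)\big)$. Hence (16) is at most $1/4$ once $\delta\ge A_2\lambda$, for a large enough $A_2$. Thresholds double at each stage, so $\mathbb E\hat\theta=O(\lambda)$. Since $\sum_{k\le\hat k}B_k\le2\hat\theta T$, Lemma A.4 gives regret $O(\lambda T)$.

**Lower bounds.** Exact decay $g(n)=nV/T$ satisfies the first constraint. For this envelope $\max\{\lambda_g,\delta_T\}=\Theta(\lambda_V)$, by the integral comparison preceding (3). So (6) gives regret $\Omega(\lambda_VT)$.

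Exact decay $g(n)=\mathbf 1(n\ge\lceil T/S\rceil)$ produces at most $S-1$ rotting steps before time $T$, so it satisfies the second constraint. For $\delta\le1$, the left side of (5) is at most $2\delta^2T/S$. Also $\lambda_S=O((S/T)^{1/3})$, which gives $\Lambda(\lambda_S)=\Omega(\Lambda(S/T))$. Thus (5) holds for a small constant multiple of $\lambda_S$, and Theorem 3.1(i) gives regret $\Omega(\lambda_ST)$. ∎
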